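# A hybrid stochastic differential reinsurance and investment game with general memory and claim-dependent premiums

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a game in which one reinsurer commits to a premium process and $n$ competing insurers answer with a Nash equilibrium in reinsurance and investment. Utilities are exponential, and the stock follows a CEV model with nonnegative elasticity. The claim covariance matrix is nonsingular with nonnegative entries, the competition matrix has spectral radius below one, and wealth has linear memory with general nonnegative kernels. Bai et al. gave a deterministic premium for two insurers under restrictions on the delay parameters. We remove these restrictions and optimize over all adapted premiums.

Suppose that, on some time interval, the deterministic solution is interior and every insurer's payoff responds to the price at first order. Then a claim-dependent premium does strictly better, by an amount proportional to the portfolio size $N$. This happens in the numerical example of Bai et al. A recursion on convex sets gives a number $J^*$ that bounds the reinsurer's gain per unit of size under every adapted premium. Under a nondegeneracy condition, we construct premiums that have a unique Nash equilibrium and attain $J^*$ up to $O(N^{-\epsilon})$ for some $\epsilon>0$. For a single insurer with the same memory as the reinsurer, a wide price band and an explicit bound on total risk, we find an exact equilibrium.

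## 1 Introduction

An insurer controls its risk through reinsurance and investment, and its demand for cover depends on the price that the reinsurer sets. Early work, such as Browne (1995), considers one insurer. Bensoussan et al. (2014) model the rivalry of two insurers as a non-zero-sum game. Chen and Shen (2018) make the price endogenous by letting the reinsurer lead a Stackelberg game. Shen and Zeng (2014) and A and Li (2015) let wealth depend on its own past.

Bai et al. (2019) combine these features for one reinsurer and two insurers. Their Theorem 1 lists a deterministic premium in ten cases. It needs two identities among the delay parameters of each company, and one more that links the two insurers. Hu and Kong (2026a) treat any number of insurers without memory and replace the enumeration of cases by a threshold procedure. Hu and Kong (2026b) add pricing classes. Both papers restrict all controls to be constant.

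However, the problem posed by Bai et al. lets the reinsurer announce any progressively measurable premium. Their derivation takes the premium-dependent term of each insurer's value function to be deterministic, which presupposes a deterministic premium. The distinction matters. If heavy claims today raise the price of cover tomorrow, then claims hurt an insurer twice, and it buys more cover today.

This paper treats the problem over the full class of premiums. Under the assumptions of Section 2, it makes four contributions.

1. We solve the game with deterministic premiums for $n$ insurers and general linear memory, with no identity among the delay parameters. The insurers' equilibrium is unique among all admissible strategies.
2. We prove that no deterministic premium is optimal if the deterministic solution is interior on some time interval, with nonzero price sensitivities there. In this case Theorem 1 of Bai et al. does not solve the problem as posed.
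3. We bound the reinsurer's value over all adapted premiums and all equilibria of the insurers. If each company's terminal payoff rate depends on the price, the bound is attained for large portfolios, at a polynomial rate. This is our main result.
4. We find an exact equilibrium for one insurer, under conditions on the memory, the price band and the total risk.

Several ideas are borrowed. The verification argument follows Hu, Imkeller and Müller (2005), and the uniqueness argument follows Hu and Tang (2016). Hernández et al. (2024) use a follower's continuation value as a state with a terminal target, and obtain HJB equations for one follower. Our half-space bound adapts the method of Fudenberg and Levine (1994) for repeated games; tangential noise in continuous time appears in Sannikov (2007). The construction also uses the extremal aiming of Krasovskii and Subbotin (1988) and a terminal reward phase in the spirit of Benoît and Krishna (1985). The terminal allocation in our one-insurer solution is the static Bowley solution of Chan and Gerber (1985).

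Section 2 sets up the game and Section 3 states the results. Section 4 gives two examples and Section 5 concludes. The longer proofs are in the appendices.

## 2 Model setup

Fix $T>0$. The space $(\Omega,\mathcal F,\mathbb P)$ carries an $n$-dimensional Brownian motion $B$ and an independent scalar Brownian motion $W$, with their augmented filtration. Player $0$ is the reinsurer. The index $i$ runs over $0,\dots,n$, and the indices $j,l$ run over the insurers $1,\dots,n$.

### 2.1 Dynamics of the surplus processes

Insurer $j$ pays claims $Na_j\,dt-\sqrt N\sigma_j\cdot dB$ and collects premiums at rate $N(1+\theta_j)a_j$. The portfolio size $N\ge1$ multiplies all claim intensities; Bai et al. have $N=1$ and $n=2$. The vectors $\sigma_j\in\mathbb R^n$ are linearly independent and satisfy $\sigma_j\cdot\sigma_l\ge0$, as in their common-shock model.

Full cover costs $Np(t)$ per unit of time, where $p(t)\in[c_F,\bar c]$ and $\max_ja_j<c_F<\bar c$. Insurer $j$ retains the proportion $q_j(t)\in[0,1]$. The insurance result of player $i$ is then $N\mu_i\,dt+\sqrt Nw_i\cdot dB$, where
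$$
\begin{aligned}
\mu_j&=\theta_ja_j-(p-a_j)(1-q_j),& w_j&=q_j\sigma_j,\\
\mu_0&=\sum_j(p-a_j)(1-q_j),& w_0&=\sum_j(1-q_j)\sigma_j .
\end{aligned}\tag{2.1}
$$

### 2.2 Dynamics of the financial assets

The interest rate is $r_0\ge0$. The stock satisfies $dS=S(r\,dt+\sigma S^\beta dW)$ with $S(0)=s_0>0$, $r>r_0$, $\sigma>0$ and $\beta\ge0$. We exclude $\beta<0$, where the price can reach zero.

Put $d\tilde W=dW+(r-r_0)\sigma^{-1}S^{-\beta}dt$. For $\beta>0$, the process $S^{-2\beta}$ is a square-root diffusion of dimension $2+1/\beta$, whether the stock has drift $r$ or $r_0$. So $S$ stays in $(0,\infty)$ under both drifts, and the Girsanov density is a martingale. It defines a measure $\mathbb Q$ under which $(B,\tilde W)$ is a Brownian motion generating the same filtration. From now on $E$ denotes expectation under $\mathbb Q$.

Let
$$
g_1(t)=-\frac{(r-r_0)^2}{2\sigma^2}\int_0^{T-t}e^{-2\beta r_0u}du,\qquad
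b^\circ(t)=S(t)^{-2\beta}\Big[\frac{r-r_0}{\sigma^2}-2\beta g_1(t)\Big].
$$
Itô's formula for $g_1S^{-2\beta}$ gives
$$
\log\frac{d\mathbb Q}{d\mathbb P}=H-\int_0^Tb^\circ\sigma S^\beta d\tilde W,\qquad
H=-g_1(0)s_0^{-2\beta}-\beta(2\beta+1)\sigma^2\int_0^Tg_1\,dt. \tag{2.2}
$$
The stochastic integral is a square-integrable $\mathbb Q$-martingale.

### 2.3 Wealth processes with delay

Player $i$ holds the amount $b_i$ in the stock. Its cash flow and wealth satisfy
$$
dI_i=N\mu_i\,dt+\sqrt Nw_i\cdot dB+b_i\sigma S^\beta d\tilde W,
$$
$$
dX_i(t)=\Big[A_iX_i(t)+\int_{(0,\bar h]}X_i(t-s)\,\nu_i(ds)\Big]dt+dI_i(t),
$$
with $X_i=x_i^0$ on $[-\bar h,0]$. Its terminal performance is
$$P_i=X_i(T)+\int_0^{\bar h}\eta_i(s)X_i(T-s)\,ds .$$
Here $A_i\in\mathbb R$, $\nu_i$ is a finite nonnegative measure, and $\eta_i\ge0$ is bounded, measurable and zero beyond $\bar h$.

We remove the delay by the classical adjoint equation (Hale and Verduyn Lunel, 1993). Set $\varphi_i=0$ on $(T,\infty)$, $\varphi_i(T)=1$, and
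$$
-\varphi_i'(t)=A_i\varphi_i(t)+\int\varphi_i(t+s)\,\nu_i(ds)+\eta_i(T-t),\qquad t<T. \tag{2.3}
$$
Picard iteration gives a unique solution. It is Lipschitz on $[0,T]$, and $\varphi_i(t)\ge e^{A_i(T-t)}$ there. Integration by parts for $\varphi_iX_i$ and Fubini's theorem give
$$
P_i=\bar x_i+\int_0^T\varphi_i\,dI_i, \tag{2.4}
$$
where the constant $\bar x_i$ does not depend on the strategies.

Bai et al. take $\nu_i(ds)=B_ie^{-\alpha_is}1_{s\le h_i}ds+C_i\delta_{h_i}(ds)$ and $\eta_i(s)=\eta_ie^{-\alpha_is}1_{s\le h_i}$. Their identities make $\varphi_i(t)=e^{(A_i+\eta_i)(T-t)}$ and $\varphi_1=\varphi_2$. We use neither property.

### 2.4 The hybrid game problem

Let $K=(k_{jl})$ be a nonnegative matrix with zero diagonal and spectral radius below one. For two insurers this means $k_{12}k_{21}<1$. Player $i$ has constant absolute risk aversion $\gamma_i>0$. The reinsurer evaluates $P_0$, and insurer $j$ evaluates $P_j-\sum_lk_{jl}P_l$.

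Define the invertible matrix $\Lambda$ by $\Lambda_{00}=\gamma_0$, $\Lambda_{0j}=\Lambda_{j0}=0$ and $\Lambda_{jl}=\gamma_j(\delta_{jl}-k_{jl})$. Then player $i$ maximizes $-\gamma_i^{-1}E^{\mathbb P}e^{-(\Lambda P)_i}$. We define its *gain* $J_i$ by
$$
E^{\mathbb P}e^{-(\Lambda P)_i}=\exp\{-(\Lambda\bar x)_i-H-NJ_i\}. \tag{2.5}
$$
Thus $NJ_0/\gamma_0$ is the certainty equivalent that the reinsurer earns from selling cover.

**Definition 1.** Strategies $(p,b_0)$ and $(q_j,b_j)$ are *admissible* if they are progressively measurable, $p\in[c_F,\bar c]$, $q_j\in[0,1]$, and each $\int b_iS^\beta d\tilde W$ is a $\mathbb Q$-martingale. Strategies that agree $dt\otimes d\mathbb P$-a.e. are identified.

The martingale condition replaces the square integrability used by Bai et al.; for $\beta=0$ it is weaker. By integration by parts, it is unchanged if $b_i$ is multiplied or divided by $\varphi_i$.

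**Problem.** The reinsurer announces an admissible pair $(p,b_0)$. The insurers then play a Nash equilibrium in admissible strategies. The reinsurer seeks to maximize $J_0$.

We do not assume that every premium has exactly one equilibrium. Let $\overline J_N$ be the supremum of $J_0$ over all announcements and all their equilibria. Let $\underline J_N\le\overline J_N$ be the supremum over announcements with exactly one equilibrium.

## 3 Solution to the hybrid game for CARA preference

### 3.1 Equilibrium strategies and the value of the game

Let $z$ be an $(n+1)\times n$ matrix with rows $z_i$. Row $i$ will be the sensitivity of player $i$'s future payoff to current claims. Put
$$
G_i=\sum_{i'=0}^n\Lambda_{ii'}\varphi_{i'}\mu_{i'},\qquad V_i=\sum_{i'=0}^n\Lambda_{ii'}\varphi_{i'}w_{i'},\qquad
F_i(t,p,q,z_i)=G_i-\tfrac12|z_i+V_i|^2. \tag{3.1}
$$
The function $F_j$ is strictly concave in $q_j$. Each $q_j$ maximizes $F_j$ over $[0,1]$ exactly when
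$$
q_j=\left[\frac{p-a_j-\sigma_j\cdot z_j+\gamma_j\sum_lk_{jl}\varphi_l(\sigma_j\cdot\sigma_l)q_l}{\gamma_j\varphi_j|\sigma_j|^2}\right]\vee0\wedge1,\qquad j=1,\dots,n. \tag{3.2}
$$
By Lemma 1 below, this system has a unique solution $\hat q(t,p,z)$. Define $f=(f_0,\dots,f_n)$ by $f_i(t,p,z)=F_i(t,p,\hat q(t,p,z),z_i)$. Let $p^d(t)$ be the smallest maximizer of $f_0(t,\cdot,0)$ on $[c_F,\bar c]$, and put
$$J^d=\int_0^Tf_0(t,p^d(t),0)\,dt .$$

For $m\in\mathbb R^{n+1}$ let $\mathcal Z_m=\{z:\sum_im_iz_i=0\}$, and define the *score*
$$
\kappa(t,m)=\sup\{m\cdot f(t,p,z):p\in[c_F,\bar c],\ z\in\mathcal Z_m\}\in(-\infty,\infty]. \tag{3.3}
$$
For an integer $L\ge1$ put $t_\ell=\ell T/L$ and $\mathcal A_L=\{0\}$. Going backward, define
$$
\mathcal A_\ell=\Big\{x\in\mathbb R^{n+1}:\ m\cdot x\le h_{\ell+1}(m)+\int_{t_\ell}^{t_{\ell+1}}\kappa(t,m)\,dt\ \text{ for all }m\Big\}, \tag{3.4}
$$
where $h_\ell(m)=\max_{x\in\mathcal A_\ell}m\cdot x$. These sets turn out to be nonempty, convex and compact. Put
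$$J^{(L)}=\max_{x\in\mathcal A_0}x_0,\qquad J^*=\inf_LJ^{(L)}.$$
The numbers $J^d$, $J^{(L)}$ and $J^*$ do not depend on $N$.

We use two conditions.

- **(I)** On some time interval of positive length, $c_F<p^d(t)<\bar c$, $\hat q(t,p^d(t),0)\in(0,1)^n$, and $\partial_pf_j(t,p^d(t),0)\ne0$ for every insurer $j$.
- **(ND)** None of the $n+1$ functions $p\mapsto f_i(T,p,0)$ is constant on $[c_F,\bar c]$.

**Theorem 1.** *Under the assumptions of Section 2, the following hold.*

*(i) Every deterministic premium $p$ has exactly one Nash equilibrium. This equilibrium and the reinsurer's best investment are*
$$
q(t)=\hat q(t,p(t),0),\qquad b_i(t)=\frac{(\Lambda^{-1}\mathbf 1)_i}{\varphi_i(t)}\,b^\circ(t), \tag{3.5}
$$
*and $J_i=\int_0^Tf_i(t,p(t),0)dt$. Hence $p^d$ is optimal among deterministic premiums. For each $t$, the price band splits into at most $n+1$ intervals on which $f_0(t,\cdot,0)$ is a concave polynomial of degree at most two.*

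*(ii) If (I) holds, there is $c>0$ such that $\underline J_N\ge J^d+c$ for every $N\ge1$. The improving premium depends only on time and past claims, and the investments remain those of (3.5).*

*(iii) For every $N\ge1$ we have $\overline J_N\le J^*$. If all $\varphi_i$ are constant on $[0,T]$, then $J^*=J^{(1)}$.*

*(iv) If (ND) holds, there are $C,\epsilon>0$ such that, for all $N\ge1$ and $L\ge1$,*
$$
J^*-CN^{-\epsilon}\le\underline J_N\le\overline J_N\le J^*,\qquad 0\le J^{(L)}-J^*\le C/L .
$$

**Proof.** See Appendix A. ∎

**Remark 1.** For $n=2$, under the delay identities, (3.5) gives the investment strategies and reinsurance responses of Bai et al. Their ten cases come from maximizing the quadratic pieces of $f_0(t,\cdot,0)$. The ordering of the pieces by thresholds is due to Hu and Kong (2026a) in the model without memory.

**Remark 2.** By (iv), the way in which insurers select among equilibria does not affect the limiting value. The premium built for (iv) depends only on time and gross claims, except on a short terminal interval, where it also uses the stock as a lottery. It never reacts to the insurers' actions.

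### 3.2 Verification theorem

The functions $\hat q$, $f$ and $\kappa$ depend on $t$ only through $\varphi(t)$. When convenient, we regard them as functions of $\varphi\in\Phi$, where $\Phi\subset(0,\infty)^{n+1}$ is a compact box containing $\varphi([0,T])$.

**Lemma 1.** *System (3.2) has a unique solution, which is Lipschitz in $(\varphi,p,z)$. There is $R$ such that, for all $q\in[0,1]^n$, the $j$th bracket in (3.2) is at most $0$ if $\sigma_j\cdot z_j\ge R$, and at least $1$ if $\sigma_j\cdot z_j\le-R$. Moreover,*
$$
\big|f_i(\varphi,p,z)+\tfrac12|z_i|^2\big|\le C(1+|z_i|), \tag{3.6}
$$
$$
|f_i(\varphi,p,z)-f_i(\varphi',p,z')|\le C(1+|z_i|+|z_i'|)\big(|\varphi-\varphi'|+|z-z'|\big). \tag{3.7}
$$

**Proof.** In the variables $\varphi_j|\sigma_j|q_j$, the increments of the right side of (3.2) are dominated componentwise by $K$. The positive vector $x=(I-K)^{-1}\mathbf 1$ satisfies $Kx=x-\mathbf 1$. So the map is a contraction in the maximum norm weighted by $x$, uniformly in the parameters.

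The constant $R$ exists because all other terms in the bracket are bounded. We may therefore truncate $\sigma_j\cdot z_j$ at $\pm R$. The map is then uniformly Lipschitz in the parameters, and so is its fixed point. The two estimates follow from (3.1). ∎

For an admissible premium $p$, consider the backward equation in $\mathbb R^{n+1}$
$$
dy=-f(t,p,z)\,dt+N^{-1/2}z\,dB+\zeta\,d\tilde W,\qquad y(T)=0. \tag{3.8}
$$
A *solution* is a progressively measurable triple $(y,z,\zeta)$ that satisfies (3.8) with $y$ bounded. It is *regular* if $z$ is bounded too. We use the same words on subintervals and for other terminal values.

**Theorem 2 (Verification theorem).** *Every solution of (3.8) gives a Nash equilibrium and a best investment for the reinsurer through*
$$
q=\hat q(t,p,z),\qquad b_i=\frac1{\varphi_i}\Big[\Lambda^{-1}\Big(b^\circ\mathbf 1-\frac{N\zeta}{\sigma S^\beta}\Big)\Big]_i, \tag{3.9}
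$$
*and then $J_i=y_i(0)$. Every Nash equilibrium arises in this way. If (3.8) has a regular solution, the Nash equilibrium is unique.*

**Proof.** See Appendix B, which does not use Theorem 1. ∎

### 3.3 A special case

Let $n=1$, $\sigma_1>0$ and $\varphi_0=\varphi_1$. Put
$$
\alpha=\frac{\gamma_0}{\gamma_1},\qquad\lambda(t)=\gamma_1\sigma_1\varphi_1(t),\qquad v_t=N\int_t^T\lambda^2ds,\qquad\Gamma_t=\sqrt N\int_0^t\lambda\,dB .
$$
Let $\rho:\mathbb R\to(-1,\infty)$ be the inverse of $u\mapsto(1+\alpha)u+\log(1+u)$. Let $c_*$ be the unique root of
$$
E\big[\rho(\Gamma_T-c_*)\,e^{\rho(\Gamma_T-c_*)-\Gamma_T}\big]=0. \tag{3.10}
$$
For $t<T$, write $\langle\cdot\rangle_t$ for the mean over $x\in\mathbb R$ under the density proportional to
$$\exp\{\rho(x)-x-(x-\Gamma_t+c_*)^2/(2v_t)\}.$$

**Theorem 3.** *In this setting, suppose that $v_0\le27\alpha/4$ and that, for all $t$,*
$$c_F\le a_1+\frac{\alpha}{1+\alpha}\sigma_1\lambda(t),\qquad a_1+\sigma_1\lambda(t)\le\bar c .$$
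*Then the following strategies solve the Problem exactly:*
$$
p=a_1+\sigma_1\lambda\,(1-\langle\rho'\rangle_t),\qquad
q_1=1-\frac{\langle x\rho\rangle_t-\langle x\rangle_t\langle\rho\rangle_t}{v_t},\qquad
b_i=\frac{b^\circ}{\gamma_i\varphi_i}.
$$
*The value is $\underline J_N=\overline J_N=-N^{-1}\log Ee^{-\alpha\rho(\Gamma_T-c_*)}$.*

**Proof.** See Appendix C. ∎

## 4 Examples

### 4.1 The two-insurer example of Bai et al.

Their parameters are $a_1=a_2=4$, $|\sigma_1|=3$, $|\sigma_2|=2$, correlation $0.3$, $(\gamma_0,\gamma_1,\gamma_2)=(0.1,2,3)$, $k_{12}=0.4$, $k_{21}=0.3$ and $[c_F,\bar c]=[8.8,12]$. At $t=T$, (3.2) gives
$$\hat q(T,p,0)\approx(p-4)\,(0.0629,\ 0.0918),$$
which lies in $(0,1)^2$ on the whole band. So $f_0(T,\cdot,0)$ is a single parabola. Its vertex is $p^d(T)\approx10.661$, as in their table. At this price $\partial_pf_1\approx-1.37$ and $\partial_pf_2\approx-1.02$.

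Thus (ND) holds, and (I) holds near $T$ by continuity. By Theorem 1(ii), no deterministic premium is optimal in this example, already for $N=1$.

### 4.2 The size of the improvement

Take $n=1$, $\varphi_0=\varphi_1\equiv1$, $T=\gamma_1=\sigma_1=1$ and $\gamma_0=\alpha$. Let the loading $x=p-a_1$ range over $[\underline x,1]$, where $0<\underline x\le\sqrt2-1$. We drop the constant $\theta_1a_1$ from $f_1$, which does not affect $J^*$. With the ceded share $u=(1+z_1-x)\vee0\wedge1$,
$$
f_0=\alpha xu-\tfrac12(z_0+\alpha u)^2,\qquad f_1=-xu-\tfrac12(z_1+1-u)^2 .
$$
Condition (ND) holds, and $J^d=\alpha/(4+2\alpha)$. We claim that
$$
\lim_{\alpha\to0}J^*/J^d=4(\sqrt2-1)\approx1.657 .
$$

*Upper bound.* Since $\kappa(0,-1)=1/2$, we have $J^*\le\kappa(1,s)+s/2$ for $s\ge0$. Since $xu\le|z_1+1-u|$, we have $\kappa(1,s)\le(\alpha-s)^2/(2s)$ for $0<s<\alpha$. The choice $s=\alpha/\sqrt2$ gives $J^*\le(\sqrt2-1)\alpha$.

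*Lower bound.* The choice $x=1$, $z=0$ gives $f=(0,-1/2)$. Hence $J'=\inf_{s\in\mathbb R}[\kappa(1,s)+s/2]$ is nonnegative, and $(J',-1/2)$ satisfies every constraint in (3.4) with $L=1$. So $J^*\ge J'$. For small $\alpha$ we bound $\kappa(1,s)+s/2$ from below, always taking $z_0=-sz_1$.

- If $|s|\le\alpha^{2/3}$, then $x=z_1=\sqrt2-1$ gives $(\sqrt2-1)\alpha-O(\alpha^{4/3})$.
- If $s>\alpha^{2/3}$, then $x=1/2$ and $z_1=0$ give at least $s/8$.
- If $s<-\alpha^{2/3}$, then $x=1$ and $z_1=1\wedge(\alpha-s)^{-1}$ give at least $\alpha^{2/3}/2$.

This proves the claim. In this example a nearly risk-neutral reinsurer with a large portfolio gains about 66% more than under the best deterministic premium.

## 5 Conclusion

The delay identities of Bai et al. are unnecessary, because linear memory enters the game only through the weights (2.3). The restriction to deterministic premiums does matter: under (I), it costs the reinsurer an amount proportional to the portfolio size. Under (ND), the recursion (3.4) determines the value over all adapted premiums to leading order.

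For two or more insurers and fixed $N$, we have not found an exact optimizer, and the exponent $\epsilon$ is not explicit. All the improvements rely on the reinsurer's commitment to its announcement.

## Appendix A. Proof of Theorem 1

Constants in this appendix do not depend on $N$, $L$ or the step size $\delta$. For a unit vector $m$ we write $z^m=z-mm^\top z\in\mathcal Z_m$. The coordinate vectors of $\mathbb R^{n+1}$ are $\mathbf e_0,\dots,\mathbf e_n$.

Call $x\in\mathbb R^{n+1}$ *attainable* on $[t,t']$ if some premium has a regular solution there with $y(t)=x$ and $y(t')=0$. Since $f$ does not depend on $y$, vectors attainable on consecutive intervals add. By Theorem 2, $\underline J_N\ge x_0$ whenever $x$ is attainable on $[0,T]$.

### Step 1. Part (i)

For deterministic $p$, the triple $y(t)=\int_t^Tf(s,p(s),0)ds$, $z=0$, $\zeta=0$ is a regular solution. Theorem 2 gives uniqueness, (3.5) and the gains. The smallest maximizer $p^d$ is lower semicontinuous, hence measurable.

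At $z=0$, the brackets in (3.2) are positive and nondecreasing in $p$ and $q$. Iterating the contraction shows that $\hat q$ is positive and nondecreasing in $p$. So the set $\{j:\hat q_j=1\}$ increases with $p$ and takes at most $n+1$ values. While it is constant, the other coordinates solve a nonsingular linear system. They are therefore affine in $p$, with nonnegative slopes. On such an interval,
$$f_0=\gamma_0\varphi_0\sum_j(p-a_j)(1-\hat q_j)-\tfrac12|V_0|^2$$
is concave and of degree at most two.

### Step 2. Short intervals

The next lemma is a quantitative form of the generator representation of Briand et al. (2000).

**Lemma A.1.** *For each $\bar\varepsilon>0$ there are $\tau_0\in(0,1]$ and $C$ with the following property. Let $\tau\le\tau_0$, $I=[t,t+\tau/N]\subset[0,T]$ and $\hat B=\sqrt N(B(t+\tau/N)-B(t))$. Let $p$ be deterministic, and let $g\in C^2(\mathbb R^n;\mathbb R^{n+1})$ be bounded with $|Dg|,|D^2g|\le\varepsilon\le\bar\varepsilon$. Then there is a regular solution on $I$ with terminal value $g(\hat B)/N$ and $\zeta=0$. Its initial value is deterministic, and*
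$$
\Big|Ny(t)-Eg(\hat B)-N\int_If(s,p(s),Dg(0))\,ds\Big|\le C\varepsilon\tau^{3/2}.
$$

**Proof.** Rescale time by $N$ and put $Y=Ny$. The equation becomes $dY=-f\,ds+z\,d\hat B_s$ on $[0,\tau]$, where $\hat B_s$ is a Brownian motion.

In the driver, project $z$ onto the ball of radius $2\sqrt n\,\bar\varepsilon$. The driver is then deterministic and Lipschitz, with some constant $C_0$. Such an equation has a unique square-integrable solution. It has the form $Y_s=u(s,\hat B_s)$, and each column of $z$ is bounded by the spatial Lipschitz constant of $u$ (El Karoui, Peng and Quenez, 1997). The $L^2$ stability estimate bounds that constant by $\varepsilon e^{C_0^2\tau/2}$. For small $\tau_0$ we get $|z|\le2\sqrt n\,\varepsilon$, so the projection is inactive.

Up to an additive constant, $\int_0^\tau(z-Dg(0))\,d\hat B_s$ equals
$$
g(\hat B)-g(0)-Dg(0)\hat B+\int_0^\tau[f(z)-f(Dg(0))]\,ds .
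$$
This has $L^2$ norm at most $C\varepsilon\tau$. By the Itô isometry and Cauchy–Schwarz, $E\int_0^\tau|z-Dg(0)|ds\le C\varepsilon\tau^{3/2}$. Now use $Y_0=Eg(\hat B)+E\int_0^\tau f(z)\,ds$. ∎

### Step 3. Part (ii)

Near the points in (I), no truncation in (3.2) is active. There $f$ is a quadratic polynomial in $(p,z)$ whose coefficients are continuous in $t$. The price $p^d$ is the vertex of a strictly concave parabola, so it is continuous. We work on a compact subinterval, where this description holds on a neighbourhood of $(p^d(t),0)$ of fixed size.

The response $\hat q$ depends on $(p,z)$ only through the numbers $p-\sigma_j\cdot z_j$. Hence, at $(t,p^d(t),0)$, we have $\nabla_{z_j}f_0=d_j\sigma_j$ for some scalars $d_j$, and
$$
0=\partial_pf_0=\gamma_0\varphi_0\sum_j(1-\hat q_j)-\sum_jd_j .
$$
So $\sum_jd_j>0$.

Write $v(t)=\partial_pf(t,p^d(t),0)$, so that $v_0(t)=0$. Fix an interior time $t_*$ and choose $\xi\in\mathbb R^n$ with $\sigma_j\cdot\xi=1/v_j(t_*)$ for all $j$. At $t_*$, the derivative of $f_0$ in the direction $z=v(t_*)\xi^\top$ is $\sum_jd_j>0$. By continuity, there are $c_0>0$ and an interval $I_*$ around $t_*$, of length $2\tau_1$, such that
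$$
\partial_zf_0(t,p^d(t),0)\,[v(t')\xi^\top]\ge c_0\qquad(t,t'\in I_*).
$$

Let $\tau\le\tau_1$. Consider a block in $I_*$ made of an interval $I_1$ of length $\tau/N$, followed by an interval $I_2$ of length $\tau_1/N$. Charge $p^d$ on $I_1$ and $p^d+\varepsilon\sin(\xi\cdot\hat B)$ on $I_2$, where $\hat B$ is the rescaled increment over $I_1$. This is admissible for small $\varepsilon$.

On $I_2$ take $z=0$. At the start of $I_2$, the continuation value exceeds the deterministic one by $g(\hat B)/N$, where
$$
g(x)=N\int_{I_2}\big[f(s,p^d+\varepsilon\sin(\xi\cdot x),0)-f(s,p^d,0)\big]ds .
$$
We have $|Dg|,|D^2g|\le C\varepsilon$ and $Dg(0)=\varepsilon N\int_{I_2}v(s)\xi^\top ds$. Since $v_0=0$, the zeroth component of $g$ is $O(\varepsilon^2)$. By Lemma A.1 on $I_1$, the block raises $Ny_0$ by at least
$$
c_0\tau_1\tau\varepsilon-C\varepsilon\tau^{3/2}-C\varepsilon^2 .
$$
Choose $\tau$ and then $\varepsilon$ so that this is a positive number $2c$. The interval $I_*$ contains $\lfloor N\rfloor\ge N/2$ non-overlapping blocks. Using $p^d$ elsewhere and adding gives $\underline J_N\ge J^d+c$, with $\zeta=0$.

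### Step 4. Part (iii)

Every solution on an interval $[t,t']$ satisfies, for each $m$,
$$
m\cdot y(t)\le\operatorname{ess\,sup}\,m\cdot y(t')+\int_t^{t'}\kappa(s,m)\,ds\quad\text{a.s.} \tag{A.1}
$$
The integral is defined because $\kappa(\cdot,m)$ is lower semicontinuous and bounded below. To prove (A.1), assume that the integral is finite and that $|m|=1$. By (3.7),
$$m\cdot f(s,p,z)=m\cdot f(s,p,z^m)+\lambda\cdot z^\top m$$
for a progressive process $\lambda$ with $|\lambda|\le C(1+|z|)$. By the BMO facts in Appendix B, $B-\sqrt N\int\lambda\,ds$ is a Brownian motion under an equivalent measure, and $\tilde W$ remains one. Since $m\cdot f(s,p,z^m)\le\kappa(s,m)$, the bounded process $m\cdot y+\int\kappa(s,m)ds$ is a submartingale under that measure. This gives (A.1).

Each $\mathcal A_\ell$ is the intersection of countably many of its defining half-spaces. Backward induction with (A.1) therefore shows that $y(t_\ell)\in\mathcal A_\ell$ a.s. for every solution of (3.8). In particular the sets are nonempty, by Step 1. Since $\kappa(t,\pm\mathbf e_i)\le C$, they are bounded uniformly in $\ell$ and $L$. Theorem 2 now gives $\overline J_N\le J^{(L)}$ for all $L$.

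If $\varphi$ is constant, let $\mathcal C=\{x:m\cdot x\le\kappa(m)\text{ for all }m\}$. Its support function is at most $\kappa$. Induction in (3.4) then gives $\mathcal A_\ell=(T-t_\ell)\mathcal C$, so $J^{(L)}=J^{(1)}$.

### Step 5. Regularity of the score

The score can be infinite and is not continuous in $m$. We first compare its values at nearby weights, uniformly in $m$.

**Lemma A.2.** *There are $C',C,\omega_0>0$ such that, whenever $|m|=1$, $0<\omega\le\omega_0$ and $|\varphi-\varphi'|\le\omega$,*
$$\kappa(\varphi',m)\ge(1-C'\omega)\,\kappa(\varphi,m)-C\omega .$$

**Proof.** Let $\mathcal Q(z)=\sum_im_i|z_i|^2$. If $\mathcal Q$ takes a negative value on $\mathcal Z_m$, then $\kappa(\cdot,m)\equiv\infty$ by (3.6). So assume that $\mathcal Q\ge0$ on $\mathcal Z_m$.

*Case (a): some index $i_*$ satisfies $\sum_{i\ne i_*}|m_i|\le|m_{i_*}|/2$.* On $\mathcal Z_m$, Cauchy–Schwarz gives
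$$|m_{i_*}||z_{i_*}|^2\le\tfrac12\sum_{i\ne i_*}|m_i||z_i|^2 .$$
Testing $\mathcal Q$ on matrices supported on rows $i$ and $i_*$ shows that $m_i\ge0$ for $i\neq i_*$. Hence $\mathcal Q(z)\ge\frac13\sum_i|m_i||z_i|^2$. By (3.6), $|\kappa|\le C$, and the supremum in (3.3) may be restricted to $\sum_i|m_i||z_i|\le C$. By (3.7), $|\kappa(\varphi,m)-\kappa(\varphi',m)|\le C\omega$. This gives the claim for any fixed $C'$.

*Case (b): there is no such index.* Fix $p$ and $z\in\mathcal Z_m$, and let $q=\hat q(\varphi,p,z)$. Put
$$
d_j=\frac{\varphi_0}{\varphi_0'}(1-q_j)+\frac{\varphi_j}{\varphi_j'}q_j,\qquad q_j'=\frac{\varphi_jq_j}{\varphi_j'd_j}\in[0,1].
$$
Then $d_j=1+O(\omega)$ and $q_j'=q_j+O(\omega)$, with $q'_j=q_j$ if $q_j\in\{0,1\}$. Also,
$$d_j\varphi_j'q_j'=\varphi_jq_j,\qquad d_j\varphi_0'(1-q_j')=\varphi_0(1-q_j).$$
Define the linear map $D$ on $\mathbb R^n$ by $\sigma_j\cdot Dx=d_j\,\sigma_j\cdot x$. Then $\|D\|\le1+C\omega$, and
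$$
Dz_i\cdot V_i(\varphi',q')=z_i\cdot V_i(\varphi,q)\quad\text{for all }i. \tag{A.2}
$$
Choose $C'$ so that $\vartheta=1-C'\omega$ satisfies $\vartheta\|D\|^2\le1-\omega$.

We now find $\Delta\in\mathcal Z_m$ with $|\Delta|\le C\omega$ such that $z_i'=\vartheta Dz_i+\Delta_i$ satisfies $\hat q(\varphi',p,z')=q'$. Only the numbers $\delta_j=\sigma_j\cdot\Delta_j$ matter for (3.2).

- If $|\sigma_j\cdot z_j|\ge2R$, take $\delta_j=0$. The $j$th equation is then saturated in the same way for $z$ and $z'$.
- Otherwise choose $\delta_j=O(\omega)$ so that the $j$th bracket at $(\varphi',z',q')$ equals the bracket at $(\varphi,z,q)$ plus $q_j'-q_j$. Its truncation is then $q'_j$.

Let $(\sigma_j^*)$ be the basis dual to $(\sigma_j)$. In case (b), each $j$ has an index $i\ne j$ with $|m_i|>|m_j|/(2n)$. Add $\delta_j\sigma_j^*$ to row $j$ and $-\delta_j(m_j/m_i)\sigma_j^*$ to row $i$. This stays in $\mathcal Z_m$ and changes $\sigma_l\cdot\Delta_l$ only for $l=j$. Summing over $j$ gives $\Delta$.

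The scalar form $\sum_im_ix_i^2$ is a sum of squares on $m^\perp$. So, on $\mathcal Z_m$, $\mathcal Q$ is a sum of squared norms of linear combinations of the rows. Therefore
$$
\mathcal Q(z')\le\Big(\sqrt{\vartheta(1-\omega)\mathcal Q(z)}+C\omega\Big)^2\le\vartheta\mathcal Q(z)+C^2\omega .
$$
Finally,
$$m\cdot f=\sum_im_i\big(G_i-\tfrac12|V_i|^2\big)-\sum_im_i\,z_i\cdot V_i-\tfrac12\mathcal Q(z).$$
The first sum is bounded and Lipschitz in $(\varphi,q)$. With (A.2), this gives $m\cdot f(\varphi',p,z')\ge\vartheta\,m\cdot f(\varphi,p,z)-C\omega$. Take the supremum over $(p,z)$. ∎

For the rest of the proof, replace $f(t,p,z)$ by $f(t,p,z)-f(t,c_F,0)$. This translates the solutions and the sets $\mathcal A_\ell$ by the same deterministic vectors, and Lemmas A.1 and A.2 remain valid. Now $\kappa\ge0$, and $0$ is attainable on every interval. Since $\varphi$ is Lipschitz, there is $C_1$ such that, for small $\delta$,
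$$
(1-C_1\delta)\,\kappa(s,m)\le\kappa(t,m)+C_1\delta\qquad(|m|=1,\ |s-t|\le2\delta). \tag{A.3}
$$

**Lemma A.3.** *There are $C$ and $k\ge1$ with the following property. Let $\varepsilon\in(0,1]$, and let $\psi$ be a $1/\varepsilon$-Lipschitz function on the unit sphere with $\psi\le\kappa(t,\cdot)$. Then for each unit vector $m$ there are $p$ and $z\in\mathcal Z_m$ with $|z|\le C\varepsilon^{-k}$ and $m\cdot f(t,p,z)>\psi(m)-\varepsilon$.*

**Proof.** Put $\kappa^\varepsilon(\varphi,m)=\inf_{|m'|=1}\{\kappa(\varphi,m')+|m-m'|/\varepsilon\}$. This function is finite, and $\psi\le\kappa^\varepsilon\le\kappa$ at $\varphi=\varphi(t)$. It is upper semicontinuous, because by Lemma A.2 each $\kappa(\cdot,m')$ is continuous or identically infinite.

As $(p,z)$ varies, the sets
$$\{(\varphi,m):m\cdot f(\varphi,p,z^m)>\kappa^\varepsilon(\varphi,m)-\varepsilon\}$$
form an open cover of the product of $\Phi$ and the sphere. By compactness, those with $|z|\le M$ already cover it for some finite $M$. Let $M(\varepsilon)$ be the infimum of such $M$. It is nonincreasing in $\varepsilon$.

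The graph of $f$ in $(\varphi,p,z)$ is semialgebraic, so $M(\cdot)$ is semialgebraic by the Tarski–Seidenberg theorem. A real semialgebraic function on a half-line grows at most polynomially at infinity (Bochnak, Coste and Roy, 1998, Section 2.6). Apply this in the variable $1/\varepsilon$, and note that $|z^m|\le|z|$. ∎

### Step 6. The terminal phase

**Lemma A.4.** *Assume (ND). There are $\delta_0,c,C>0$ with the following property. If $\delta\le\delta_0$ and $N\delta\ge6$, there is a closed ball of radius $c\delta$, with centre $y^\circ$ and $|y^\circ|\le C\delta$, such that every $\mathcal F_{T-\delta}$-measurable point of the ball is the initial value of a regular solution of (3.8) on $[T-\delta,T]$, for some premium.*

**Proof.** *Lotteries.* Suppose that finitely many vectors are attainable on $[t,t']$. Let $s<t$, and let $X$ be an $\mathcal F_s$-measurable point of their convex hull. Use $\tilde W(t)-\tilde W(s)$ to select one of the vectors, $X'$, with $E[X'|\mathcal F_s]=X$. On $[s,t]$, the bounded martingale $E[X'|\mathcal F_u]$ is $X$ plus an integral against $\tilde W$. With $p=c_F$ and $z=0$ there, we obtain a regular solution from $X$ at time $s$ to $0$ at time $t'$.

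*One direction.* By (ND), the convex hull of $\{f(T,p,0):p\in[c_F,\bar c]\}$ lies in no coordinate hyperplane. It therefore contains a vector $v$ with no zero coordinate. Write $v=\int_0^1f(T,\pi(s),0)ds$ for a step function $\pi$.

*All directions.* We claim that the points $f(T,c_F,v\xi^\top)$, $\xi\in\mathbb R^n$, affinely span $\mathbb R^{n+1}$. Suppose that $m\cdot f(T,c_F,v\xi^\top)$ is constant in $\xi$. We have $\hat q=0$ on the nonempty open set where $v_j\,\sigma_j\cdot\xi>R$ for all $j$, and $\hat q=\mathbf 1$ on its negative. On each of these sets the function is a polynomial in $\xi$ with linear part $-\xi\cdot\sum_im_iv_iV_i$. This part must vanish.

For $q=0$ this gives $m_0v_0\sum_j\sigma_j=0$, so $m_0=0$. For $q=\mathbf 1$ it gives $\sum_jm_jv_j\Lambda_{jl}=0$ for every $l$, so all $m_j=0$. This proves the claim. Choose $\xi^0,\dots,\xi^{n+1}$ whose images are affinely independent.

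*Blocks.* Consider a block $[t,t+3/N]\subset[T-\delta/2,T]$. On its last third, the rescaled premium $\pi$ attains a vector $v^t/N$ with $|v^t-v|\le C\delta$, and $0$ is attainable too. Use a lottery between these two vectors on $[t+\tau/N,t+2/N]$. On $[t,t+\tau/N]$, apply Lemma A.1 with $p=c_F$ and
$$g(x)=\tfrac12\big(1+\sin(2\xi^a\cdot x)\big)v^t .$$
For each $a$, this makes a vector
$$
N^{-1}\Big[\tfrac12v+\tau f\big(T,c_F,v(\xi^a)^\top\big)+O(\tau^{3/2}+\delta)\Big]
$$
attainable on the block.

Add these vectors over $\lfloor N\delta/6\rfloor$ blocks. We get $n+2$ vectors attainable on $[T-\delta/2,T]$. They have the same form, with $N^{-1}$ replaced by a common factor in $[\delta/12,\delta/6]$. Fix $\tau$ small, and then $\delta_0$ small. The convex hull of these vectors then contains a ball of radius $c\delta$ whose centre has norm at most $C\delta$. A lottery on $[T-\delta,T-\delta/2]$ finishes the proof. ∎

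Apply (A.1) to the points of this ball, for one small fixed $\delta_1$ and one large $N$. For unit $m$ we get
$$m\cdot y^\circ+c\delta_1\le\int_{T-\delta_1}^T\kappa(s,m)\,ds .$$
By (A.3), there is a fixed vector $\bar y$ with $\kappa(t,m)\ge m\cdot\bar y+c/2$ on $[T-\delta_1,T]$. Put $\chi(t)=(t-T+\delta_1)^+/\delta_1$ and $c'=c/2$. Since $\kappa\ge0$,
$$
\kappa(t,m)\ge\chi(t)\,(m\cdot\bar y+c')\qquad(t\in[0,T],\ |m|=1). \tag{A.4}
$$

### Step 7. Part (iv)

Let $L$ be large, $\delta=T/L$, $T'=T-\delta$ and $N\delta\ge6$. Take the ball of Lemma A.4, with centre $y^\circ$ and radius $c\delta$. We run (3.8) forward, with $\zeta=0$, and steer $y$ into this ball at time $T'$.

*A moving target.* Fix $C_2$ so that, for all large $L$,
$$
C_2c'\,\frac1{T'}\int_0^{T'}\chi\,dt\ge C_1+4. \tag{A.5}
$$
Put $\lambda=C_2\delta$ and $\vartheta=(1-\lambda)(1-C_1\delta)$. For $t\in[t_{\ell-1},t_\ell]$ and $1\le\ell\le L-1$, define
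$$
\mathcal D(t)=\vartheta\Big[\frac{t_\ell-t}\delta\mathcal A_\ell+\frac{t-t_{\ell-1}}\delta\mathcal A_{\ell+1}\Big]+\lambda\bar y\int_t^{T'}\chi\,ds+y^\circ . \tag{A.6}
$$
These compact convex sets vary continuously, and $\mathcal D(T')=\{y^\circ\}$. Their support function decreases at the rate
$$\psi(t,m)=\vartheta\,\frac{h_\ell(m)-h_{\ell+1}(m)}\delta+\lambda\chi(t)\,m\cdot\bar y .$$
This rate is $C/\delta$-Lipschitz in $m$. For unit $m$, (3.4), (A.3) and (A.4) give
$$\psi(t,m)-C_1\delta+\lambda c'\chi(t)\le\kappa(t,m).$$

Apply Lemma A.3 with $\varepsilon=\delta/C$. Then pass to a fine finite net of pairs $(p,z)$ with $|z|\le M=C\delta^{-k}$. For every $t\in[t_{\ell-1},t_\ell)$ and every unit $m$, some pair of the net satisfies
$$
\psi(t,m)-m\cdot f(t,p,z^m)<(C_1+2)\delta-\lambda c'\chi(t). \tag{A.7}
$$

*The strategy.* Start from a point $y(0)\in\mathcal D(0)$ with the largest zeroth coordinate. Put $d(t)=\operatorname{dist}(y(t),\mathcal D(t))$. We proceed in stages. A stage that starts at a stopping time $s\in[t_{\ell-1},t_\ell)$ ends when $t=t_\ell$ or when $t-s+|y(t)-y(s)|=\eta$. Here $\eta>0$ is a small deterministic number.

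*First kind: $d(s)\le c\delta/2$.* Use $p=c_F$ and $z=0$. For small $\eta$, we have $d\le c\delta$ throughout the stage.

*Second kind: $d(s)>c\delta/2$.* Let $x(s)$ be the point of $\mathcal D(s)$ nearest to $y(s)$. Let $m(s)$ be the unit vector from $x(s)$ to $y(s)$. The point $x(s)$ is given by (A.6) with two points of $\mathcal A_\ell$ and $\mathcal A_{\ell+1}$ that maximize the inner product with $m(s)$. Select these measurably and keep them fixed. Then (A.6) defines a path $x(t)\in\mathcal D(t)$ with
$$|\dot x|\le C/\delta,\qquad -m(s)\cdot\dot x(s)=\psi(s,m(s)).$$

Take the first pair $(p,z)$ of the net that satisfies (A.7) at $(s,m(s))$. During the stage use the price $p$ and the matrix $z^{m(t)}$, where $m(t)=(y-x)/|y-x|$. For small $\eta$ we have $|y-x|\ge c\delta/4$ throughout. So the coefficients are Lipschitz in $y$, and the equation has a strong solution.

The noise is orthogonal to $m(t)$. Hence Itô's formula has no martingale term:
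$$
\frac{d}{dt}|y-x|=-m(t)\cdot\big[f(t,p,z^{m(t)})+\dot x\big]+\frac{|z^{m(t)}|^2}{2N|y-x|}.
$$
For small $\eta$, uniform continuity and (A.7) bound the first term by $(C_1+3)\delta-\lambda c'\chi(t)$. The second term is at most $\delta$ if $N\ge2M^2/(c\delta^2)$. Throughout the stage we therefore have
$$
d(t)\le d(s)+\delta\int_s^t\big(C_1+4-C_2c'\chi(u)\big)du. \tag{A.8}
$$

*Arrival.* The coefficients of $y$ are bounded, so $y$ has a limit at any accumulation point of stage times. The definition of the stages then rules out such points. Thus $y$ is defined on $[0,T']$, and it is bounded by (A.8).

The initial stage is of the first kind. Let $s$ be the end of the last stage of that kind, and sum (A.8) pathwise from $s$ to $T'$. Since $\chi$ is nondecreasing, its mean over $[s,T']$ is at least its mean over $[0,T']$. By (A.5), $d(T')\le d(s)\le c\delta$. So $y(T')$ lies in the ball, and Lemma A.4 continues $y$ to $y(T)=0$.

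*Conclusion.* The vector $y(0)$ is attainable on $[0,T]$. Also,
$$y_0(0)=\vartheta h_1(\mathbf e_0)+O(\delta),\qquad J^{(L)}=h_0(\mathbf e_0)\le h_1(\mathbf e_0)+C\delta .$$
So, for all large $L$ and all $N\ge CL^{2k+2}$,
$$
J^{(L)}-C/L\le\underline J_N\le\overline J_N\le J^*\le J^{(L)} .
$$
This gives $J^{(L)}-J^*\le C/L$. Choosing $L$ of order $N^{1/(2k+2)}$ gives the other estimate, with $\epsilon=1/(2k+2)$. Bounded values of $N$ and $L$ are covered by enlarging $C$, since $\underline J_N\ge J^d$. ∎

## Appendix B. Proof of Theorem 2

Here $N$ is fixed, and constants may depend on it. For a progressive process $\lambda$, put
$$\|\lambda\|_*^2=\sup_\tau\Big\|E\Big[\int_\tau^T|\lambda|^2dt\,\Big|\,\mathcal F_\tau\Big]\Big\|_\infty,$$
where $\tau$ runs over stopping times. We use two known results.

- A scalar backward equation with bounded terminal value, and with a driver that is continuous in $z$ and bounded by $C(1+|z|^2)$, has a solution with bounded first component (Kobylanski, 2000).
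- If $\|\lambda\|_*<\infty$, the stochastic exponential of $\int\lambda\cdot dB$ is a martingale. The norms $\|\cdot\|_*$ under $\mathbb Q$ and under the resulting measure are equivalent, with constants depending only on $\|\lambda\|_*$ (Kazamaki, 1994, Theorems 2.3 and 3.6).

By (3.6), $|f_i|\le C(1+|z_i|^2)$. Itô's formula for $e^{Ay_i}$ with large $A$ then shows that every solution has $\|z\|_*+\|\zeta\|_*<\infty$. The same holds for the scalar equations below.

**Step 1. Best replies.** Fix $p$, a player $i$ and the strategies of the other players. Put $\bar F_0=F_0$, and $\bar F_i=\max_{q_i\in[0,1]}F_i$ for $i\ge1$. Let $(y_i,z_i,\zeta_i)$ be any bounded solution of row $i$ of (3.8) with driver $\bar F_i$. One exists by Kobylanski's theorem.

For an admissible strategy of player $i$, set
$$
\Xi_i(t)=\sum_{i'}\Lambda_{ii'}\int_0^t\varphi_{i'}\,dI_{i'}-\int_0^tb^\circ\sigma S^\beta d\tilde W+Ny_i(t).
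$$
By (2.2), (2.4) and (2.5), $e^{-NJ_i}=Ee^{-\Xi_i(T)}$. By Itô's formula, the drift of $e^{-\Xi_i}$ is
$$
e^{-\Xi_i}\Big[N(\bar F_i-F_i)+\tfrac12\Big(\sigma S^\beta\Big(\sum_{i'}\Lambda_{ii'}\varphi_{i'}b_{i'}-b^\circ\Big)+N\zeta_i\Big)^2\Big]\ge0. \tag{B.1}
$$

The process $\Xi_i$ is a $\mathbb Q$-martingale $M$ plus a bounded process. If $Ee^{-\Xi_i(T)}<\infty$, Jensen's inequality gives $e^{-M_\tau}\le E[e^{-M_T}|\mathcal F_\tau]$. So $e^{-\Xi_i}$ is uniformly integrable over stopping times. Localization then yields $J_i\le y_i(0)$, with equality exactly when (B.1) vanishes a.e.

Exactly one strategy makes (B.1) vanish, and it is admissible. For that strategy $e^{-\Xi_i}$ is a nonnegative local martingale, so $Ee^{-\Xi_i(T)}<\infty$. It is therefore the unique best reply, and its gain is $y_i(0)$.

**Step 2. Equilibria.** Given a solution of (3.8), define strategies by (3.9). Each row solves the scalar equation of Step 1, and (B.1) vanishes for each player. This proves the first assertion.

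Conversely, given a Nash equilibrium, solve the scalar equations of Step 1 and give the reinsurer its best investment. Uniqueness of best replies forces (B.1) to vanish for all $i$. This is (3.2) together with (3.9). So the rows form a solution of (3.8).

**Step 3. Uniqueness.** Let $(y,z,\zeta)$ be regular and let $(y',z',\zeta')$ be any solution. Write $q,q'$ for the responses and $\Delta$ for differences. Then
$$
f_i(z')-f_i(z)=[F_i(q',z_i')-F_i(q',z_i)]+[F_i(q',z_i)-F_i(q,z_i)]=\lambda_i\cdot\Delta z_i+e_i .
$$
Here $\|\lambda_i\|_*<\infty$. Since $z$ is bounded and $\hat q$ is Lipschitz, $|e_i|\le C|\Delta z|$.

Let $U=\|\Delta z\,1_{[T-\delta,T]}\|_*$. Remove the term $\lambda_i\cdot\Delta z_i$ by a change of measure. Conditional expectation and the equivalence of norms give $|\Delta y_i|\le C\sqrt\delta\,U$ on $[T-\delta,T]$. Itô's formula for $(\Delta y_i)^2$ under the same measure gives
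$$\|\Delta z_i1_{[T-\delta,T]}\|_*^2\le C\delta U^2 .$$
Summing over $i$ yields $U^2\le C\delta U^2$, where $C$ does not depend on $\delta$. So the solutions agree on $[T-\delta,T]$ for small $\delta$. Repeat the argument backward with the same $\delta$. By Step 2, the equilibrium is unique. ∎

## Appendix C. Proof of Theorem 3

With $s=1+\rho>0$, we have $\rho'=s/((1+\alpha)s+1)$ and $\rho''=s/((1+\alpha)s+1)^3$. Hence
$$
0<\rho'<\frac1{1+\alpha},\qquad0<\rho''\le\frac4{27(1+\alpha)}. \tag{C.1}
$$
The function $ue^u$ increases on $(-1,\infty)$. So the left side of (3.10) is continuous and strictly decreasing in $c_*$, from $+\infty$ to a negative limit. Thus $c_*$ is well defined. Put $R^*=\rho(\Gamma_T-c_*)$. For any strategies, let
$$
R_t=\int_0^t\gamma_1\varphi_1(1-q_1)\big[N(p-a_1)\,ds+\sqrt N\sigma_1\,dB\big].
$$

**Step 1. Upper bound.** Take any premium, the insurer's best reply and the reinsurer's best investment. Let $(y,z,\zeta)$ be the solution from Theorem 2, and put $M_i=-N\int_0^T\zeta_i\,d\tilde W$. Then $e^{-NJ_0}=Ee^{-\alpha R_T-M_0}$. Integrals against $\tilde W$ are orthogonal to functionals of $B$, so $E[M_i|\Gamma_T]=0$.

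The variable $D=e^{\Xi_1(0)-\Xi_1(T)}$ is the stochastic exponential of $-\sqrt N\int(z_1+V_1)dB$, so it is a probability density. For some constant $c_1$,
$$\log D=R_T-\Gamma_T-M_1+c_1 .$$
Under $D\cdot\mathbb Q$, the variable $M_1$ has mean zero, and $R$ has drift
$$N\gamma_1\varphi_1(1-q_1)\big[p-a_1-\sigma_1(z_1+V_1)\big].$$
This drift is nonpositive by (3.2). Hence $E[D(\Gamma_T+\log D)]\le c_1$.

Put
$$\bar D=E[D|\Gamma_T],\qquad c_2=E[\bar D(\Gamma_T+\log\bar D)],\qquad\bar R=\Gamma_T+\log\bar D-c_2 .$$
By construction, $E[\bar Re^{\bar R-\Gamma_T}]=0$. Jensen's inequality gives, in turn,
$$c_2\le c_1,\qquad \bar R\ge E[R_T|\Gamma_T],\qquad e^{-NJ_0}\ge Ee^{-\alpha\bar R}.$$

The function $u\mapsto\alpha^{-1}e^{-\alpha u}+ue^{u-x}$ has its global minimum at $u=\rho(x)$. Take $x=\Gamma_T-c_*$, compare $u=\bar R$ with $u=R^*$, and take expectations. By (3.10), $Ee^{-\alpha\bar R}\ge Ee^{-\alpha R^*}$. So $\overline J_N\le-N^{-1}\log Ee^{-\alpha R^*}$.

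**Step 2. Admissibility.** By (C.1), the stated premium lies in the band, and
$$0<1-q_1\le\frac{\langle x^2\rangle_t-\langle x\rangle_t^2}{(1+\alpha)v_t}.$$
A density $e^{-U}$ with $U''\ge u_0>0$ has variance at most $1/u_0$ (Brascamp and Lieb, 1976). Here we can take $u_0=1/v_t-4/(27(1+\alpha))$. Hence
$$1-q_1\le\frac1{1+\alpha-4v_t/27}\le1 .$$

**Step 3. Attainment.** Let $Z_t=E[e^{R^*-\Gamma_T+c_*}|\mathcal F_t]$. Differentiating this Gaussian integral with respect to $\Gamma_t$ gives
$$dZ/Z=-(1-\langle\rho'\rangle_t)\,d\Gamma=-\sqrt N\,\frac{p-a_1}{\sigma_1}\,dB .$$
Under the measure with density $Z_T/Z_0$, the process $\langle\rho\rangle_t$ is the conditional mean of $R^*$. It starts at $0$ by (3.10), and its derivative with respect to $\Gamma_t$ is $1-q_1$. By Girsanov's theorem it equals $R_t$. In particular $R_T=R^*$.

Define
$$
Ny_1(t)=R_t-\Gamma_t+c_*-\log Z_t+N\gamma_1\theta_1a_1\int_t^T\varphi_1\,ds .
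$$
Then $y_1(T)=0$. By Itô's formula,
$$dy_1=-F_1(t,p,q_1,z_1)\,dt+N^{-1/2}z_1\,dB,\qquad z_1+V_1=\frac{p-a_1}{\sigma_1}.$$
The last identity is the first-order condition for $q_1$, so $q_1=\hat q(t,p,z)$. The process $z_1$ is bounded, and hence so is $y_1$.

By Step 1 of Appendix B, the stated pair $(q_1,b_1)$ is the insurer's unique best reply. With the stated $b_0$, we get $e^{-NJ_0}=Ee^{-\alpha R^*}$. This is the bound of Step 1. ∎
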